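\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\title{A direct proof of the Wolfe duality reformulation\\ for bilevel programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} Li, Lin, Zhang and Zhu proved that a bilevel program is globally equivalent to a single-level problem built from the lower-level Wolfe dual. Their hypotheses are a pseudoconvex Lagrangian and the Guignard constraint qualification at one solution of each lower-level program. We prove this theorem, with the same hypotheses, from one chain of two inequalities and an equality. No value function, dual function, duality theorem or intermediate reformulation is needed. The only input is the KKT theorem, whose proof is included. We also give short proofs of the local equivalence results. An example shows that the short argument known for convex lower levels does not reach the full theorem.

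\medskip
\noindent{\bf Keywords.} Bilevel programming, Wolfe duality, Pseudoconvexity, Guignard constraint qualification.

\medskip
\noindent{\bf Mathematics Subject Classification.} 90C26, 90C30, 90C46.

\section{Introduction}

In a bilevel program, a leader optimizes under the constraint that a follower responds optimally. We study the optimistic model
\[
(\mathrm{BP})\qquad \min\ F(x,y)\quad\text{s.t.}\quad x\in X,\ y\in S(x),
\]
where $X\subseteq\R^n$ and $S(x)\subseteq\R^m$ is the set of global minimizers of
\[
(\mathrm{P}_x)\qquad \min_y\ f(x,y)\quad\text{s.t.}\quad y\in Y(x):=\{y: g(x,y)\le0,\ h(x,y)=0\}.
\]
The maps $f,g,h$ are continuously differentiable on $\R^{n+m}$, with values in $\R,\R^p,\R^q$ respectively, and $F$ is any real-valued function. The lower-level Lagrangian and the feasible set of the Wolfe dual \cite{Wolfe} are
\begin{align*}
L(x,z,u,v)&:=f(x,z)+u^Tg(x,z)+v^Th(x,z),\\
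W(x)&:=\{(z,u,v):\nabla_zL(x,z,u,v)=0,\ u\ge0\}.
\end{align*}
Li, Lin, Zhang and Zhu \cite{LLZZ} replace (BP) by the single-level problem
\[
(\mathrm{WDP})\qquad
\begin{aligned}
\min\quad &F(x,y)\\
\text{s.t.}\quad &x\in X,\quad y\in Y(x),\quad (z,u,v)\in W(x),\\
&f(x,y)\le L(x,z,u,v).
\end{aligned}
\]
Lower-level Wolfe duality had been used earlier in semi-infinite programming \cite{DHSS}. The main theorem of \cite{LLZZ}, Theorem 3.1 there, says that (BP) and (WDP) have the same global solutions $(x,y)$. Two kinds of argument for such an equivalence are available:
\begin{itemize}
\item[$\diamond$] arguments through the optimal value function and strong duality, which allow generalized convexity \cite{LLZZ,LLZ};
\item[$\diamond$] arguments that project the feasible set onto $(x,y)$, given for convex lower levels \cite{DM,Dey}.
\end{itemize}

We keep the projection viewpoint of the second kind and the generality of the first. For each $x$ we fix one lower-level solution that has multipliers and compare everything with that point. Both directions of the theorem can then be read from the single line \eqref{chain}.

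The ingredients are classical, and the simplification lies in the steps that are removed. The estimates in \eqref{chain} are the ones behind Wolfe's duality theorem \cite{Wolfe,HM}, and they occur in \cite[Section 2.2]{LLZZ}. Certifying one lower-level solution by the multipliers of another occurs in the proof of \cite[Theorem 3.3]{LLZZ}. The projection viewpoint is developed in general by Benko and Mehlitz \cite{BM}.

Section 2 reviews the earlier proofs and proves the KKT theorem. Section 3 contains the direct proof, followed by the local results. Section 4 compares it with the convex argument, and Section 5 concludes.

As for notation, $\nabla$ denotes the transposed Jacobian, $U(w)$ is a neighborhood of $w$, and $Z(x,u,v):=\{z:\nabla_zL(x,z,u,v)=0\}$. The polar of a cone $K$ is $K^\circ:=\{c:c^Td\le0\text{ for all }d\in K\}$.

\section{Preliminaries}

\subsection{Existing proofs of the equivalence}

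\subsubsection{Proof based on optimal value functions}

The proof in \cite{LLZZ} first establishes weak Wolfe duality and combines it with the KKT theorem to obtain strong duality with attainment. It then rewrites (BP) by means of the lower-level optimal value, and rewrites the result as a problem with the constraint
\[
f(x,y)\le\max_{(z,u,v)\in W(x)}L(x,z,u,v).
\]
Finally, two separate arguments carry optimality from this problem to (WDP) and back. The Mond--Weir version in \cite{LLZ} follows the same plan.

\subsubsection{Proofs based on lower-level convexity}\label{convex}

For convex lower levels, Dempe and Mehlitz \cite{DM} treat the dual variables as implicit variables in the sense of \cite{BM}. The shortest argument we know is that of Dey et al.\ \cite[Theorem 1(i)]{Dey}, which handles five reformulations together. It uses the Lagrangian dual function $\theta(x,u,v):=\inf_zL(x,z,u,v)$ and, for (WDP), has two steps.
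\begin{itemize}
\item[(a)] By convexity, $L(x,z,u,v)=\theta(x,u,v)$ on $W(x)$. Weak Lagrangian duality then gives $y\in S(x)$ at every feasible point of (WDP).
\item[(b)] If $\theta(x,\cdot,\cdot)$ attains the optimal value of $(\mathrm P_x)$ with $u\ge0$, a saddle-point argument shows that every $y\in S(x)$ has multipliers. Hence one can take $z=y$.
\end{itemize}
Under a constraint qualification, the attainment in (b) comes from the KKT theorem. We shall see in Section 4 that neither step is available under the hypotheses of \cite{LLZZ}.

\subsection{KKT conditions for the lower-level program}

The material here is standard. We include proofs so that the main theorem depends on no outside result.

\begin{definition}
A differentiable function $\phi:\R^m\to\R$ is \emph{pseudoconvex on} $D\subseteq\R^m$ if $\phi(y)\ge\phi(z)$ for all $y,z\in D$ with $\nabla\phi(z)^T(y-z)\ge0$.
\end{definition}

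\begin{definition}
Let $y\in Y(x)$. The tangent cone $T$ consists of the limits of $(y^k-y)/t_k$ with $y^k\in Y(x)$ and $t_k\downarrow0$. The linearized cone is
\[
C:=\{d:\nabla_yg_i(x,y)^Td\le0\text{ whenever }g_i(x,y)=0,\ \ \nabla_yh(x,y)^Td=0\}.
\]
The \emph{Guignard constraint qualification} (GCQ) holds at $y$ if $T^\circ=C^\circ$.
\end{definition}

The following proof of Farkas' lemma is Bartl's \cite{Bartl}.

\begin{lemma}[Farkas]\label{farkas}
Let $a_1,\dots,a_r,c\in\R^m$. If $c^Td\le0$ whenever $a_i^Td\le0$ for all $i$, then $c=\sum_i\lambda_ia_i$ for some $\lambda\ge0$.
\end{lemma}

\begin{proof}
We use induction on $r$. For $r=0$, the choice $d=c$ gives $c=0$. Let $r\ge1$. If the hypothesis holds without $a_r$, we are done by induction. Otherwise some $e$ satisfies $a_i^Te\le0$ for $i<r$ and $c^Te>0$. Then $a_r^Te>0$, and we scale $e$ so that $a_r^Te=1$.

For $b\in\R^m$ put $\tilde b:=b-(b^Te)a_r$. Then $\tilde a_r=0$ and $\tilde b^Td=b^T(d-(a_r^Td)e)$. So the hypothesis passes to $\tilde a_1,\dots,\tilde a_{r-1},\tilde c$, and induction gives $\tilde c=\sum_{i<r}\lambda_i\tilde a_i$ with $\lambda_i\ge0$. This is the required representation, with $\lambda_r:=c^Te-\sum_{i<r}\lambda_ia_i^Te>0$.
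\end{proof}

\begin{lemma}[KKT]\label{kkt}
If the GCQ holds at $y\in S(x)$, there are $u,v$ such that
\begin{equation}\label{mult}
(y,u,v)\in W(x)\qquad\text{and}\qquad L(x,y,u,v)=f(x,y).
\end{equation}
\end{lemma}

\begin{proof}
For $d=\lim(y^k-y)/t_k\in T$, optimality of $y$ gives
\[
\nabla_yf(x,y)^Td=\lim\frac{f(x,y^k)-f(x,y)}{t_k}\ge0.
\]
Thus $c:=-\nabla_yf(x,y)\in T^\circ=C^\circ$. Apply Lemma \ref{farkas} to $c$, the active gradients $\nabla_yg_i(x,y)$ and the vectors $\pm\nabla_yh_j(x,y)$. We obtain $(y,u,v)\in W(x)$ with $u_i=0$ for inactive $i$, so that $u^Tg(x,y)+v^Th(x,y)=0$.
\end{proof}

For $y\in Y(x)$, \eqref{mult} is the usual KKT system, and we call its solutions $(u,v)$ the \emph{multipliers} of $y$.

\section{Direct proof of the equivalence}

Here is the main theorem of \cite{LLZZ}.

\begin{theorem}\label{main}
Assume that, for every $x\in X$,
\begin{itemize}
\item[\rm(A1)] $L(x,\cdot,u,v)$ is pseudoconvex on $Y(x)\cup Z(x,u,v)$ for all $u\in\R^p_+$ and $v\in\R^q$;
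\item[\rm(A2)] the GCQ holds at some $y_x\in S(x)$.
\end{itemize}
Then $(\bar x,\bar y)$ is a global solution of {\rm(BP)} if and only if $(\bar x,\bar y,\bar z,\bar u,\bar v)$ is a global solution of {\rm(WDP)} for some $(\bar z,\bar u,\bar v)\in W(\bar x)$.
\end{theorem}

\begin{proof}
Fix $x\in X$, and let $(u_x,v_x)$ be multipliers of $y_x$, given by Lemma \ref{kkt}. Every $(z,u,v)\in W(x)$ satisfies
\begin{equation}\label{chain}
L(x,z,u,v)\ \le\ L(x,y_x,u,v)\ \le\ f(x,y_x)\ =\ L(x,y_x,u_x,v_x).
\end{equation}
The first inequality is (A1) at the stationary point $z$. The second holds because $u\ge0$ and $y_x\in Y(x)$.

Since $(y_x,u_x,v_x)$ itself lies in $W(x)$, \eqref{chain} shows that, for $y\in Y(x)$,
\[
f(x,y)\le L(x,z,u,v)\ \text{for some }(z,u,v)\in W(x)
\quad\Longleftrightarrow\quad f(x,y)\le f(x,y_x).
\]
The right side says that $y\in S(x)$. Hence (WDP) and (BP) minimize the same function $F$ over the same set of pairs $(x,y)$.
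\end{proof}

\begin{remark}\label{needed}
The one nontrivial ingredient, Farkas' lemma, is a special case of Theorem \ref{main}, so every proof of the theorem must establish or quote it. Indeed, under the hypothesis of Lemma \ref{farkas}, take $X=\{0\}$, $F=0$, $f=-c^Ty$, $g_i=a_i^Ty$ and $h=0$. The Lagrangian is affine in $z$, and $y=0$ is a lower-level solution with $T=C=Y(0)$. The theorem yields a point of $W(0)$, and hence some $u\ge0$ with $c=\sum_iu_ia_i$.
\end{remark}

We turn to the local results \cite[Theorems 3.3 and 3.4]{LLZZ}, which are independent of Theorem \ref{main}. Say that \emph{weak duality holds at $x$} if $L(x,z,u,v)\le f(x,y')$ for all $(z,u,v)\in W(x)$ and $y'\in Y(x)$. The \emph{Mangasarian--Fromovitz constraint qualification} (MFCQ) holds at $y\in Y(x)$ if the vectors $\nabla_yh_j(x,y)$ are linearly independent and some $d$ orthogonal to all of them satisfies $\nabla_yg_i(x,y)^Td<0$ for all active $i$.

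\begin{theorem}\label{local}
\leavevmode
\begin{itemize}
\item[\rm(i)] Let $(\bar x,\bar y)$ solve {\rm(BP)} within $U(\bar x)\times U(\bar y)$, and let weak duality hold on $U(\bar x)$. If $\bar z\in S(\bar x)$ has multipliers $(\bar u,\bar v)$, then $(\bar x,\bar y,\bar z,\bar u,\bar v)$ is a local solution of {\rm(WDP)}.
\item[\rm(ii)] Let $(\bar x,\bar y,\bar z,\bar u,\bar v)$ solve {\rm(WDP)} within $U(\bar x)\times U(\bar y)\times U(\bar z)\times\R^p\times\R^q$, where $U(\bar y)\subseteq U(\bar z)$. If weak duality holds at $\bar x$ and the GCQ holds throughout $S(x)$ for all $x\in U(\bar x)$, then $(\bar x,\bar y)$ is a local solution of {\rm(BP)}.
\item[\rm(iii)] Suppose that {\rm(WDP)} has feasible points of the form $(\bar x,\bar y,\bar y,u,v)$ and that all of them are local solutions. If weak duality holds at $\bar x$ and the MFCQ holds for $(\mathrm P_{\bar x})$ at $\bar y$, then $(\bar x,\bar y)$ is a local solution of {\rm(BP)}.
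\end{itemize}
\end{theorem}

\begin{proof}
If $(x,y,z,u,v)$ is feasible for (WDP) and weak duality holds at $x$, then $f(x,y)\le L(x,z,u,v)\le f(x,y')$ for all $y'\in Y(x)$. So $(x,y)$ is feasible for (BP). In particular, this applies to $(\bar x,\bar y)$ in (ii) and (iii).

(i) The point is feasible because $f(\bar x,\bar y)=f(\bar x,\bar z)=L(\bar x,\bar z,\bar u,\bar v)$. Nearby feasible points project to feasible points of (BP) in $U(\bar x)\times U(\bar y)$, where $F\ge F(\bar x,\bar y)$.

(ii) By Lemma \ref{kkt}, each feasible point $(x,y)\in U(\bar x)\times U(\bar y)$ of (BP) gives a feasible point $(x,y,y,u,v)$ of (WDP) in the stated set. Hence $F(x,y)\ge F(\bar x,\bar y)$.

(iii) We use the Fritz John theorem \cite{MF}: for every $y\in S(x)$ there is a unit vector $(\alpha,u,v)$ with
\begin{equation}\label{fj}
\alpha\nabla_yf(x,y)+\nabla_yg(x,y)u+\nabla_yh(x,y)v=0,\quad \alpha\ge0,\quad u\ge0,\quad u^Tg(x,y)=0.
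\end{equation}
Suppose that feasible points $(x^k,y^k)\to(\bar x,\bar y)$ of (BP) satisfy $F(x^k,y^k)<F(\bar x,\bar y)$. Along a subsequence, their vectors $(\alpha_k,u^k,v^k)$ converge to a unit vector $(\alpha,u,v)$ satisfying \eqref{fj} at $(\bar x,\bar y)$. If $\alpha=0$, the inner product with the MFCQ direction gives $u=0$, and linear independence then gives $v=0$, which is impossible.

Thus $\alpha>0$. For large $k$, the points $(x^k,y^k,y^k,u^k/\alpha_k,v^k/\alpha_k)$ are feasible for (WDP). They converge to the feasible point $(\bar x,\bar y,\bar y,u/\alpha,v/\alpha)$, contradicting its local optimality.
\end{proof}

\begin{remark}
Part (iii) follows the pattern of Dempe and Dutta's result for the KKT reformulation \cite{DD}. Normalizing the multipliers at the outset, a standard device, replaces the outer semicontinuity lemma and the separate boundedness argument in \cite{LLZZ}.

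In (ii) we state weak duality at $\bar x$ explicitly, whereas \cite[Theorem 3.3]{LLZZ} lists it only in part (i). It cannot simply be omitted. Take $X=\R$, $F=x^2+y^2$ and the unconstrained lower-level objective $f=(y^2-1)^2$. Then $(x,y,z)=(0,0,0)$ solves (WDP), but $0\notin S(0)$.
\end{remark}

\section{Comparison with the convex argument}

The proof of Theorem \ref{main} omits both steps of Subsection \ref{convex}. It never minimizes the Lagrangian over $\R^m$, and it never transfers multipliers from $y_x$ to another solution. The next example shows that both omissions are necessary in the generality of the theorem.

\begin{example}\label{ex}
Consider
\[
\min\ x^2+y_1^2\quad\text{s.t.}\quad x\in\R,\quad y\in\arg\min_{y\in\R^2}\{y_2:\ y_2^2\le0,\ y_1y_2=0\}.
\]
Here $Y(x)=S(x)=\R\times\{0\}$, so the unique solution is $\bar x=0$, $\bar y=(0,0)$. We have
\[
L=z_2+uz_2^2+vz_1z_2,\qquad \nabla_zL=(vz_2,\ 1+2uz_2+vz_1)^T.
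\]
If $v=0$ and $u\ge0$, then $L$ is convex in $z$. If $v\ne0$, then $Z(x,u,v)=\{(-1/v,0)\}\subseteq Y(x)$, and $L$ vanishes on $Y(x)$. So (A1) holds. At $y_x=(1,0)$ we have $T=C=\R\times\{0\}$, so (A2) holds. Accordingly, (WDP) is solved by $(\bar x,\bar y)$ together with $z=(1,0)$, $u=0$ and $v=-1$.

Both steps of the convex argument fail.
\begin{itemize}
\item[(a)] At this solution of (WDP) we have $L=0$, while $\theta(0,0,-1)=\inf_z z_2(1-z_1)=-\infty$.
\item[(b)] At $z=\bar y$ we have $\nabla_zL=(0,1)^T$ for all $u,v$. So $\bar y$ has no multipliers, and the choice $z=\bar y$ is infeasible.
\end{itemize}
The KKT reformulation (MPEC) is (WDP) with the added constraint $z=y$. In this example its feasible pairs $(x,y)$ are those with $y_2=0$ and $y_1\ne0$, so it has no optimal solution. Thus (A1) and (A2) make (BP) equivalent to (WDP), but not to the MPEC.
\end{example}

\section{Conclusions}

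The global equivalence of (BP) and (WDP) follows from the KKT conditions at one lower-level solution for each $x$, together with the chain \eqref{chain}. The original proof was already elementary, and the gain is one of economy: its two duality theorems, two intermediate problems and two transfers of optimality are replaced by this chain. The resulting proof also takes fewer steps than the known convex argument, and by Example \ref{ex} it covers programs which that argument does not.

\end{document}
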